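# Loss Functions for Ordered Principal Components: The Nested Loss Is Unique and Optimal, and Has No Small Tensor Analogue

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder trained on the sum of the reconstruction errors of its prefixes learns the exact ordered principal components. We study all loss functions that can do this, over all architectures. In dimension $n\ge3$, any per-example loss whose minimizer is determined by the leading principal directions equals a weighted nested loss at its minimizers, up to a parameter-free term. We also determine exactly how many parameters a loss needs to recover any prescribed set of components. The $k$th component alone needs $k(n-k+1)-1$, and a nested loss attains this number. Nearly tight versions hold for approximate recovery and for rotation-invariant minibatch losses. For third-order tensors the situation is opposite. One component needs at most $n-1$ parameters, but the first two deflation components need $\binom{n+2}{3}-O(n^2)$, asymptotically as many as the whole tensor.

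## 1 Introduction

Writing principal component analysis (PCA) as the minimization of an average loss lets it be trained by stochastic gradients and placed inside a larger network. The squared error of a linear autoencoder identifies only the principal subspace (Baldi & Hornik, 1989). Oftadeh et al. (2020) sum the errors of all prefixes of the latent code. They prove that every local minimum of this *nested loss* gives the exact ordered eigenvectors, and they name tensor decomposition as a next goal.

The same mechanism appears in the weighted trace of Brockett (1991), nested dropout (Rippel et al., 2014), nested low-rank approximation (Ryu et al., 2024), optimization over flags (Szwagier & Pennec, 2025) and full-prefix Matryoshka learning (Talukder et al., 2026). Each of these works analyzes a chosen objective. They leave open whether a different kind of loss exists, whether a loss could reach a component without paying for its predecessors, and whether some loss does the same job for tensors. Best low-rank tensor approximations are generally not nested (Vannieuwenhoven et al., 2014; Ribot et al., 2024), but that concerns the squared error only.

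Questions about all losses belong to the theory of elicitation. Savage (1971) classified the losses for the mean, and Fissler & Ziegel (2016) those for a quantile together with its tail mean. Frongillo & Kash (2021) study the least number of parameters from which a statistic can be recovered. Their lower bounds count the linear constraints that define its level sets. Locally, the level set of any eigenvector is defined by only $n-1$ constraints. We need second- and third-order conditions. The second-order one extends the Hessian symmetry argument of Osband (1985) to losses with arbitrary auxiliary parameters.

We answer the three questions. On the theoretical side, we obtain a Savage-type representation for PCA, which explains why independent constructions keep producing nested sums. On the practical side, the nested autoencoder is as small as any replacement, up to a constant factor, while a single loss for exact tensor deflation must be as large as the tensor.

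## 2 The Admissible Losses and Summary of Results

A *data set* $D$ is a finitely supported probability distribution on $\mathbb R^n$, and $\Sigma=\mathbb E_D\,xx'$. A *loss* is a function $\ell:\Theta\times\mathbb R^n\to\mathbb R$, trained by minimizing
$$L_D(\theta)=\mathbb E_D\,\ell(\theta,x).$$
The architecture, regularizers and constraints are all part of $\ell$ and $\Theta$. The loss of Oftadeh et al. is $\sum_{k\le p}\|x-AI_{k;p}Bx\|^2$, where $I_{k;p}$ keeps the first $k$ latent coordinates.

A loss *recovers* a statistic on a class of data sets if the minimum is attained for each of them and some fixed function of $\theta$, the *readout*, returns the statistic at every minimizer. The readout may be arbitrarily complicated, but it does not see the data.

Counting parameters requires a condition that excludes space-filling curves.

**Assumption 1** (used only for Theorems 2 and 5). *The set $\Theta$ and the functions $\ell(\cdot,x)$ are definable in one o-minimal structure on the real field. We call such a loss tame, and call $N=\dim\Theta$ its number of parameters.*

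Every finite computation built from arithmetic, comparisons, $\exp$ and $\log$ is tame (Wilkie, 1996). This includes networks with ReLU, sigmoid or softmax layers.

*Claim.* The results of Section 4 can be summarized as follows.

---

1. A loss whose minimizer depends only on the ordered principal directions is a weighted nested loss at its minimizers.
2. For every set of wanted components, a nested loss has the least possible number of parameters.
3. A loss for the first two deflation components of a third-order tensor needs a $1-O(1/n)$ fraction of the tensor's dimension in parameters.

---

## 3 Notation

A prime denotes transposition. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_n$, with unit eigenvectors $u_i$ taken up to sign. Put
$$P_k=\sum_{i\le k}u_iu_i',\qquad t_k=\sum_{i\le k}\lambda_i,\qquad F=(P_1,\dots,P_p),\qquad t=(t_1,\dots,t_p).$$
We call $F$ the *principal flag* and $\ker P_p$ its *tail*. Both are well defined on the set $\mathcal R$ of positive definite matrices with $\lambda_1>\dots>\lambda_{p+1}$.

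For an index set $\mathbb I=\{j_1<\dots<j_q\}$, put $j_0=0$, $j_{q+1}=n+1$ and $n_a=j_a-j_{a-1}-1$. Define
$$d(\mathbb I)=\binom n2-\sum_{a=1}^{q+1}\binom{n_a}2 .$$
For a single index $k$ we write $\kappa=\min(k,n-k+1)$.

## 4 Main Theorems

Most of the arguments study the optimal value $\min_\theta L_D(\theta)$, which is concave in $D$ for every architecture. We first use concavity to classify losses. We then differentiate the optimal value twice to count parameters, and show that the count persists under approximation and minibatching. A third derivative gives the tensor bound.

**Theorem 1 (classification).** *Let $n\ge3$ and let $\ell$ be any loss, with no regularity assumed.*

*(a) Let $1\le p\le n-1$. Suppose that for each flag $F$, some $\theta_F$ minimizes $L_D$ for all data sets with $\Sigma\in\mathcal R$ and principal flag $F$. Then there are a function $c$ and constants $w_k\ge0$ such that, for all $F$ and $x$,*
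$$\ell(\theta_F,x)=c(x)+\sum_{k=1}^p w_k\|x-P_kx\|^2. \tag{1}$$
*If $\ell$ recovers $F$, then every $w_k$ is positive.*

*(b) Let $1\le p\le n-2$, and allow the minimizer $\theta_{F,t}$ to depend on $t$ as well. Then there are a function $c$ and a convex function $\Phi$ such that*
$$\ell(\theta_{F,t},x)=c(x)-\Phi(t)-\sum_{k=1}^p w_k\big(\|P_kx\|^2-t_k\big), \tag{2}$$
*where $w=w(F,t)$ is a subgradient of $\Phi$ at $t$ with nonnegative entries.*

*Conversely, the averages of (1) and (2) are minimized at the true $F$ and the true $(F,t)$, respectively.*

See Appendix A.2 for the proof.

*Remark 1.* Neither rotation invariance nor quadratic dependence on $x$ is assumed. Both are forced. The theorem leaves the loss free away from its minimizers, which is where designs can differ in their landscapes.

*Remark 2.* Part (a) fails for $n=2$. If $G$ is any smooth, strictly convex norm of the traceless part of a matrix, the loss $-x'\nabla G(P_1)x$ recovers $P_1$. The same exception occurs in Gleason's theorem, which we use for $p=n-1$.

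We now allow auxiliary parameters that depend on the data in any way. Let $\varphi:\mathbb R^n\to\mathcal V$ span a finite-dimensional space, and let $M=\mathbb E_D\varphi(x)$. We will take $\varphi(x)=xx'$ or $x^{\otimes3}$. Let $\Omega$ be a nonempty open set of attainable moments, and let $v(M)$ be a smooth statistic that is unchanged by positive scaling of $M$.

An *estimating equation at $M$* consists of a smooth $\mathbb R^m$-valued function $y$ defined near $v(M)$ and a smooth map $\psi(y,\delta)\in\mathbb R^m$, linear in $\delta\in\mathcal V$. They must satisfy $\psi(y(v(\tilde M)),\tilde M)=0$ for $\tilde M$ near $M$. With $y_0=y(v(M))$, put
$$\Psi(\delta)=\psi(y_0,\delta),\qquad J(\delta)=\partial_y\psi(y_0,\delta).$$
We require $\Psi$ to be onto.

**Proposition 1.** *Suppose a tame loss with $N$ parameters recovers $v$ whenever $M\in\Omega$. Then there are a $C^3$ submanifold $K$ of a Euclidean space containing $\mathcal V^*$, with $\dim K\le N$, and a $C^3$ map $f$ on $K$ with the following property.*

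*For $s\in K$, let $E_s\subset\mathcal V$ be the annihilator of $T_sK\cap\mathcal V^*$. There is $M\in\Omega\cap E_s$ with $v(M)=f(s)$ such that, for every estimating equation at $M$:*

1. *The components $\Psi_1,\dots,\Psi_m$ lie in $T_sK$.*
2. *If $R$ is the matrix with columns $d(y\circ f)(\Psi_a)$, then $J(\delta)R$ is symmetric for all $\delta\in E_s$, and $J(M)R$ is positive definite.*

See Appendix A.3 for the proof.

**Theorem 2 (exact parameter count).** *Let $\Omega$ be any nonempty open set of positive definite matrices with distinct eigenvalues. The least number of parameters of a tame loss that recovers $(u_j)_{j\in\mathbb I}$ whenever $\Sigma\in\Omega$ is $d(\mathbb I)$. It is attained by a nested loss. In particular,*
$$d(\{k\})=k(n-k+1)-1,\qquad d(\{1,\dots,p\})=np-\tbinom{p+1}2 .$$

See Appendix A.4 for the proof.

*Remark 3.* For $u_k$, the matrix $J(\Sigma)$ is $\Sigma-\lambda_kI$ on $u_k^\perp$. Proposition 1 forces $R$ to have $k-1$ positive and $n-k$ negative eigenvalues. Its positive and negative spectral subspaces must be orthogonal for every form in $E_s$, which costs $(k-1)(n-k)$ further parameters. The bound holds even if $\Sigma$ is known in advance to lie in a tiny ball.

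The next result drops both exactness and tameness, and counts bits.

**Theorem 3 (approximate recovery).** *Let $n\ge4$. Call a loss with finite $\Theta$ $\varepsilon$-accurate if, whenever $\Sigma\preceq I$, the readout of every minimizer is a unit vector $\hat u$ with $\|\Sigma\hat u-\lambda_k\hat u\|\le\varepsilon$. Every $\frac1{16}$-accurate loss has*
$$\log|\Theta|\ge(\kappa-1)(n-3)/2048 .$$
*For every $\varepsilon\in(0,1)$, a discretized nested loss is $\varepsilon$-accurate with $\log|\Theta|=O(\kappa n\log(n/\varepsilon))$.*

See Appendix A.5 for the proof.

Losses that couple several examples can need fewer parameters (Casalaina-Martin et al., 2017). An *invariant loss of width $m$ and batch size $b$* is a function $\ell(A,\theta;x_1,\dots,x_b)$, where $A\in\mathbb R^{n\times m}$ and $\theta$ is an unrestricted extra parameter. The function and its parameter set are unchanged when one orthogonal matrix is applied to $A$ and to all the $x_i$. For each parameter, the function is bounded and measurable on batches from the unit ball. It is averaged over $b$ independent examples, and its readout is a vector in the column span of $A$.

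Such a loss *finds the $k$th component* if, for every distribution on the unit ball, the minimum is attained and every minimizer reads out an eigenvector for $\lambda_k$.

**Theorem 4 (minibatches).** *No invariant loss finds the $k$th component if $m<\kappa$ and $(2m+1)(b+2)\le n$. One does if $m\ge\kappa$ or $b\ge4\lceil2n/m\rceil$. Hence the least width is $\Theta(\min\{\kappa,\lceil n/b\rceil\})$, and it is exactly $\kappa$ when $(2\kappa-1)(b+2)\le n$.*

See Appendix A.6 for the proof.

Finally, let $\mathcal T=\mathbb E_D\,x^{\otimes3}$. Its first two ordered components are
$$u_1=\operatorname*{argmax}_{\|u\|=1}\mathcal T(u,u,u),\qquad u_2=\operatorname*{argmax}_{\|u\|=1,\ u\perp u_1}\mathcal T(u,u,u). \tag{3}$$
This is the sequential definition of principal components, and the deflation scheme of independent component analysis (Hyvärinen, 1999). The loss $-(u'x)^3$ recovers $u_1$ with $n-1$ parameters.

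**Theorem 5 (tensors).** *Let $\mathcal T_0=\sum_i\alpha_ie_i^{\otimes3}$, with orthonormal $e_i$ and $\alpha_1>\dots>\alpha_n>0$. Any tame loss that recovers $(u_1,u_2)$ for all $\mathcal T$ in some neighborhood of $\mathcal T_0$ has*
$$N\ge\binom{n+2}3-7n^2 .$$

See Appendix A.7 for the proof.

*Remark 4.* Fitting the entire tensor by least squares uses $\binom{n+2}3$ parameters, so the bound is asymptotically tight. The obstruction is the entry $\mathcal T(u_1,u_2,u_2)$. Through it, moving $u_1$ perturbs the equation for $u_2$ with no matching effect in the other direction. The corresponding matrix entry $u_1'\Sigma u_2$ is zero.

## 5 Examples

**Known losses.** The loss of Oftadeh et al. is (1) with $w_k=1$. Nested dropout takes $w_k$ to be the probability of truncating at $k$. Nested low-rank approximation uses $\sum_k(\|A_k'A_k\|_F^2-2\|A_k'x\|^2)$, where $A_k$ holds the first $k$ columns of $A$. At its minimizers it is (2) with $\Phi=\sum_i(p-i+1)\lambda_i^2$.

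**Sizes in the dimension of MNIST.** The table evaluates Theorems 2 and 5 at $n=784$.

| Quantity recovered | Its dimension | Parameters needed |
|---|---|---|
| Principal components 1 to 100 | 73,350 | 73,350 |
| Principal component 100 alone | 783 | 68,499 |
| Principal components 1 and 2 | 1,565 | 1,565 |
| Tensor components 1 and 2 | 1,565 | over 76 million |

By Theorem 4, an invariant loss for the tenth component alone needs ten weight vectors at every batch size up to 39.

## 6 Conclusion

Nested reconstruction errors are the only losses whose minimizers depend on the ordered principal directions alone, and they are the smallest losses for every selection of components. For tensor deflation, no loss is substantially smaller than the tensor.

These bounds concern the minimization of a single objective. They do not restrict games or multi-stage algorithms. We have not treated minibatch losses without rotation invariance, approximate recovery of tensor components, or the case $p=n-1$ of Theorem 1(b).

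# Appendix

## A Proofs

### A.1 Preliminaries

We use the following published facts.

- **(F1)** A definable function on an open set is $C^4$ on a dense open subset. A definable image of $\Theta$ is a finite union of $C^1$ manifolds of dimension at most $\dim\Theta$ (van den Dries, 1998).
- **(F2)** A function on $\mathbb R^n$ that is a quadratic form on every two-dimensional subspace is a quadratic form. Indeed, its polarization is homogeneous, and it is biadditive by the parallelogram law (Jordan & von Neumann, 1935).
- **(F3)** For $n\ge3$, a bounded function on the unit sphere of $\mathbb R^n$ with the same sum over every orthonormal basis is the restriction of a quadratic form (Gleason, 1957).
- **(F4)** If $g$ is $C$-Lipschitz on $SO(m)$ in Frobenius norm and $m\ge3$, then $\mathbb E e^{\tau(g-\mathbb Eg)}\le e^{2\tau^2C^2/(m-2)}$ under Haar measure (the log-Sobolev inequality and Herbst's argument; Meckes, 2019, Chapter 5).
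- **(F5)** A linear space of real $q\times q$ matrices of rank at most $r$ has dimension at most $rq$ (Flanders, 1962).

**Lemma 1.** *Let $G$ be convex on an open convex set, and let $U$ be a connected open subset. If $G$ is affine on every segment in $U$ parallel to a vector $e$, then $\partial_eG$ is constant on $U$.*

*Proof.* On a small box in $U$, a mollification $G_\epsilon$ is smooth and convex, and $\partial_e^2G_\epsilon=0$. Its positive semidefinite Hessian therefore annihilates $e$, so $\partial_eG_\epsilon$ is constant. The slopes are difference quotients and converge as $\epsilon\to0$. Thus $\partial_eG$ is locally constant. ∎

**Lemma 2.** *Let $\Sigma\preceq I$. Let $\Pi_{k-1}$ and $\Pi_k=\Pi_{k-1}+\hat u\hat u'$ be orthogonal projections of ranks $k-1$ and $k$. If the average of $\|x-\Pi_{k-1}x\|^2+\|x-\Pi_kx\|^2$ exceeds its minimum by $\eta$, then $\|\Sigma\hat u-\lambda_k\hat u\|^2\le2\eta$.*

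*Proof.* The loss is $\|x\|^2-x'Sx$, where $S=\Pi_{k-1}+\Pi_k-I$ has fixed trace. Since $S^2=I-\hat u\hat u'$, in an eigenbasis of $\Sigma$ we have $|S_{ii}|\le1-\hat u_i^2/2$. The maximum of $\langle S,\Sigma-\lambda_kI\rangle$ is $\sum_i|\lambda_i-\lambda_k|$. Hence
$$\eta\ge\tfrac12\sum_i|\lambda_i-\lambda_k|\hat u_i^2\ge\tfrac12\|\Sigma\hat u-\lambda_k\hat u\|^2.\qquad∎$$

### A.2 Proof of Theorem 1

We treat both parts together, setting $\theta_{F,t}=\theta_F$ in part (a).

**Step 1: differences of losses are quadratic.** Fix $\Sigma_0,\Sigma_1\in\mathcal R$, with corresponding minimizers $\theta_0,\theta_1$. Take any finite set $\{x_i\}$ large enough that the convex hull of the $x_ix_i'$ has both matrices in its interior. Let $U$ be the set of positive probability weights $\pi$ with $\sum\pi_ix_ix_i'\in\mathcal R$. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. So $U$ is open, dense and connected in the simplex.

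The optimal value is concave in $\pi$ and finite on $U$, hence finite on the open simplex. Let $e$ satisfy $\sum e_i=0$ and $\sum e_ix_ix_i'=0$. Moving along $e$ leaves $\Sigma$ unchanged, so the optimal value is affine in that direction, with slope $\sum e_i\ell(\theta_{F,t},x_i)$. By Lemma 1 this slope is the same for $\theta_0$ and $\theta_1$.

The finite set may be enlarged at will. Thus $\ell(\theta_1,\cdot)-\ell(\theta_0,\cdot)$ respects every linear relation among the pairs $(xx',1)$, and is a linear function of them. We obtain
$$\ell(\theta_{F,t},x)=c(x)-x'S_{F,t}\,x-\beta_{F,t}$$
with $S_{F,t}$ symmetric.

Put $G(\Sigma)=\sup_{F,t}(\langle S_{F,t},\Sigma\rangle+\beta_{F,t})$. For $\Sigma\in\mathcal R$, the supremum is attained at the pair $(F,t)$ of $\Sigma$. So $G$ is convex and finite on the positive definite cone, and $S_{F,t}$ is a subgradient at $\Sigma$.

**Step 2: the tail values define one function.** Fix a unit vector $z$, and work in the linear space of symmetric matrices with eigenvector $z$. Those that lie in $\mathcal R$ and have $z$ in their tail form an open set. It is connected, being the image of the product of $SO(z^\perp)$ with a convex set of eigenvalues. On it, $G$ is affine along $zz'$ with slope $z'S_{F,t}z$. By Lemma 1,
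$$h(z)=z'S_{F,t}\,z$$
is the same for all $(F,t)$ whose tail contains $z$.

**Step 3: $h$ is a quadratic form.** If $p\le n-2$, every two-dimensional subspace lies in some tail, and (F2) applies.

If $p=n-1$, we are in part (a), so $G$ is locally affine along every $u_iu_i'$. The argument of Step 2 shows that $u_i'S_Fu_i=h_i(u_i)$ depends only on $i$ and $u_i$, with $h_n=h$. Lemma 1 on $\mathcal R$, in the direction $I$, shows that $\sum_ih_i(u_i)$ is the same for all orthonormal bases.

Exchanging $u_i$ and $u_n$ shows that $h_i-h$ takes equal values at orthogonal vectors. Since $n\ge3$, any two unit vectors are orthogonal to a third, so $h_i-h$ is constant. Thus $h$ has a constant sum over orthonormal bases. It is bounded, because each $S_F$ is a subgradient at a point of the compact set of matrices with spectrum $\{1,\dots,n\}$. Now (F3) applies.

Absorb this quadratic form into $c$. Then $S_{F,t}$ has zero tail block, and $G(\Sigma)$ depends only on $(F,t)$ for $\Sigma\in\mathcal R$.

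**Step 4: rotation invariance.** Fix $i\le p<j$. Rotate the eigenvectors $u_i,u_j$ of $\Sigma$ in their plane through an angle $\tau$, obtaining $\Sigma_\tau$. The function $g(\tau)=G(\Sigma_\tau)$ is Lipschitz. Wherever it is differentiable, the subgradient inequality gives
$$\frac{dg}{d\tau}=2(\lambda_i-\lambda_j)\,u_i(\tau)'S_{F(\tau),t}\,u_j(\tau).$$
Neither $g$ nor $S_{F(\tau),t}$ changes when $\lambda_j$ varies in $(0,\lambda_p)$. The derivative is therefore zero, and $g$ is constant. These rotations of the eigenbasis generate $SO(n)$. Hence $G(\Sigma)=\Phi(t)$ on $\mathcal R$ for some function $\Phi$.

**Step 5: the weights.** By invariance and the subgradient inequality, $Q=I$ maximizes $\langle S_{F,t},Q\Sigma Q'\rangle$ over orthogonal $Q$. So $S_{F,t}$ commutes with $\Sigma$. Its tail block is zero, so $S_{F,t}=\sum_{k\le p}w_kP_k$. Choosing $Q$ to exchange $u_k$ and $u_{k+1}$ gives $w_k\ge0$.

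For matrices with the same flag, the subgradient inequality reads $\Phi(\tilde t)\ge\Phi(t)+w'(\tilde t-t)$. Thus $\Phi$ is convex with subgradient $w$, and $\beta_{F,t}=\Phi(t)-w't$. This proves (2).

In part (a), the same $w$ is a subgradient at every $t$. So $\Phi$ is affine and $w$ is constant, which gives (1). If $w_k=0$, flags that differ only in $P_k$ have equal losses, so $F$ is not recovered.

**The converse.** Ky Fan's inequality gives $\operatorname{Tr}(\tilde P_k\Sigma)\le t_k$ for every orthogonal projection $\tilde P_k$ of rank $k$. The average of (2) at $(\tilde F,\tilde t)$ is therefore at least
$$\mathbb Ec-\Phi(\tilde t)-\tilde w'(t-\tilde t)\ge\mathbb Ec-\Phi(t),$$
which is its value at $(F,t)$. The case of (1) follows by taking $\Phi$ linear. ∎

### A.3 Proof of Proposition 1

Choose $x_1,\dots,x_r$ such that the $\varphi(x_i)$ span $\mathcal V$ and some positive probability weights give a moment in $\Omega$. For $\pi\in\mathbb R^r$ put $M(\pi)=\sum\pi_i\varphi(x_i)$. The transpose of this surjection embeds $\mathcal V^*$ in $\mathbb R^r$.

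On the open cone of positive $\pi$ whose normalization has its moment in $\Omega$, define
$$G(\pi)=\min_\theta\sum_i\pi_i\ell(\theta,x_i).$$
This function is concave, positively homogeneous and definable. By (F1), there is a ball $B$ on which $G$ is $C^4$ and $H=-\nabla^2G\succeq0$ has constant rank. By the rank theorem, after shrinking $B$, the map $\nabla G$ is a submersion onto a $C^3$ submanifold $K$. By homogeneity we may replace $B$ by the convex cone it generates.

If $\theta$ is a minimizer at $\pi\in B$, the vector $(\ell(\theta,x_i))_i$ is a supergradient and so equals $\nabla G(\pi)$. This has three consequences.

- The manifold $K$ lies in a definable image of $\Theta$, so $\dim K\le N$.
- Weights with the same gradient have the same minimizers, and so the same statistic. Hence $v(M(\pi))=f(\nabla G(\pi))$, where $f$ is $C^3$ because a submersion has local sections.
- The level sets of $\nabla G$ are convex, since a common minimizer for two weight vectors is a minimizer for their mixtures.

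Fix $s\in K$. Its level set is a convex cone and a submanifold, so it is an open subset of a linear space $Z$. At each of its points $\ker H=Z$, and $T_sK=\operatorname{im}H=Z^\perp$. Therefore $E_s=M(Z)$. Let $\pi_0$ be a probability vector in the level set, and take $M=M(\pi_0)$.

Given an estimating equation at $M$, regard $\Psi$ as an $m\times r$ matrix. The statistic is constant on the level set, so $\Psi Z=0$. This is assertion 1.

Differentiate the identity $\psi(y(f(\nabla G(\pi))),M(\pi))=0$ at a point $\pi\in Z$ near $\pi_0$. This gives
$$J(M(\pi))\;d(y\circ f)_s\;H(\pi)=\Psi .$$
Multiply on the right by $H(\pi)^+\Psi'$, where $H^+$ is the pseudoinverse. The columns of $\Psi'$ lie in $Z^\perp$, so
$$J(M(\pi))R=\Psi H(\pi)^+\Psi'.$$
The right side is symmetric, and positive definite because $\Psi$ has rank $m$. The matrix $R$ does not depend on $\pi$, the moments $M(\pi)$ span $E_s$, and $J$ is linear. This proves assertion 2. ∎

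### A.4 Proof of Theorem 2

**The upper bound.** Minimize $\sum_k\|x-\Pi_kx\|^2$ over nested orthogonal projections whose ranks $k$ run through $\{j-1,j:j\in\mathbb I\}$. These form a real algebraic flag manifold of dimension $d(\mathbb I)$. By Ky Fan's inequality the unique minimizer is $\Pi_k=P_k$, and $P_j-P_{j-1}=u_ju_j'$.

**The lower bound.** Take $E=E_s$ and $\Sigma\in E$ from Proposition 1. Then $E$ has codimension at most $N$. Apply the proposition to the equation in Appendix B.1 for each $j\in\mathbb I$. By assertion 1, every $\delta\in E$ has each such $u_j$ as an eigenvector. So $\delta$ preserves $W=\operatorname{span}\{u_i:i\notin\mathbb I\}$.

For $j=j_a$, let $R_a$ be the $W\times W$ block of $R$. By assertion 2,
$$(\delta_W-(u_j'\delta u_j)I)R_a\ \text{ is symmetric for }\delta\in E,\qquad C_a:=(\Sigma_W-\lambda_jI)R_a\succ0 .$$
The matrix $R_a=(\Sigma_W-\lambda_jI)^{-1}C_a$ is self-adjoint for the inner product $C_a$. It therefore has a $C_a$-orthonormal eigenbasis $r_i$ with real nonzero eigenvalues $\rho_i$. In this basis the form $\Sigma_W-\lambda_jI$ is diagonal, with entries $1/\rho_i$.

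Let $W_a^+$ and $W_a^-$ be spanned by the $r_i$ with $\rho_i>0$ and $\rho_i<0$. The form $\Sigma-\lambda_{j_a}I$ is positive definite on the first and negative definite on the second. By Sylvester's law of inertia, $\dim W_a^+=n_1+\dots+n_a$. Set $W_0^+=W_{q+1}^-=0$ and $W_{q+1}^+=W$. Since the $\lambda_{j_a}$ decrease,
$$W_{a-1}^+\cap W_a^-=0\qquad(1\le a\le q+1). \tag{4}$$

Let $E^{(0)}$ consist of the $\delta\in E$ with $\delta u_j=0$ for all $j\in\mathbb I$, so that $\dim E\le q+\dim E^{(0)}$. For such $\delta$, symmetry of $\delta_WR_a$ gives $(\rho_i-\rho_l)r_i'\delta r_l=0$. Thus $W_a^+$ and $W_a^-$ are $\delta$-orthogonal for every $a$.

Define $E^{(a)}=\{\delta\in E^{(a-1)}:\delta W_a^+=0\}$. Let $Y_a$ be the projection of $W_{a-1}^+$ to $W_a^+$ along $W_a^-$. By (4), $\dim(W_a^+/Y_a)=n_a$.

If $\delta\in E^{(a-1)}$, then $W_a^+$ is $\delta$-orthogonal to both $W_{a-1}^+$ and $W_a^-$, hence to $Y_a$. So $\delta$ induces a symmetric form on $W_a^+/Y_a$. If this form is zero, then $\delta\in E^{(a)}$. Therefore
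$$\dim E^{(a-1)}\le\dim E^{(a)}+\binom{n_a+1}2 .$$
Since $E^{(q+1)}=0$ and $q+\sum n_a=n$,
$$N\ge\binom{n+1}2-q-\sum_a\binom{n_a+1}2=d(\mathbb I).\qquad∎$$

### A.5 Proof of Theorem 3

**The lower bound.** For each $\theta$, let $C_\theta$ be the closure of the set of moments $\Sigma\preceq I$ of data sets on which $\theta$ is a minimizer. Mixing data sets shows that $C_\theta$ is convex. These sets cover $\{0\preceq\Sigma\preceq I\}$, and on each of them the accuracy bound holds with one vector $\hat u$.

The map $\Sigma\mapsto I-\Sigma$ turns such a cover for $k$ into one for $n-k+1$. We may thus assume that $a=k-1$ satisfies $1\le a\le(n-1)/2$.

Let $\Sigma=\operatorname{diag}(3/4,P)$ with $P=QP_0Q'$, where $P_0$ is a projection of rank $a$ and $Q$ is Haar distributed in $SO(n-1)$. Then $\lambda_k=3/4$. Some event $\{\Sigma\in C_\theta\}$ has probability $\mu\ge1/|\Theta|$. The conditional mean $\bar\Sigma=\operatorname{diag}(3/4,\bar P)$ lies in $C_\theta$.

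Averaging the accuracy bound gives $\|\bar\Sigma\hat u-\frac34\hat u\|\le\frac1{16}$. Comparing with the bound at $\bar\Sigma$ gives $\lambda_k(\bar\Sigma)\ge5/8$. So $\bar P$ has $a$ eigenvalues that are at least $5/8$. Let $\Pi$ project onto corresponding eigenvectors.

The function $g(Q)=\operatorname{Tr}(\Pi P)$ is $2\sqrt a$-Lipschitz. Its mean is $a^2/(n-1)\le a/2$, and its conditional mean is at least $5a/8$. Jensen's inequality and (F4) give
$$\mu\,e^{\tau a/8}\le e^{8a\tau^2/(n-3)}\qquad(\tau>0).$$
Taking $\tau=(n-3)/128$ proves the bound.

**The upper bound.** The loss in Lemma 2 is determined by $\kappa$ orthonormal vectors, spanning either $\operatorname{im}\Pi_k$ or $\ker\Pi_{k-1}$. Restrict these frames to a net with error at most $\varepsilon^2/(8n)$ in each vector. Its logarithmic size is $O(\kappa n\log(n/\varepsilon))$. Rounding changes the matrix $S$ of that lemma by at most $\varepsilon^2/2$ in nuclear norm. So the best net point has $\eta\le\varepsilon^2/2$, and Lemma 2 applies. ∎

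### A.6 Proof of Theorem 4

**Two spectra.** Matching moments with Chebyshev nodes is a standard device; see, for example, Kong & Valiant (2017). Consider the two families of $b+1$ points where the Chebyshev polynomial of degree $b+1$ equals $1/2$ and $-1/2$. Their defining polynomials differ by a constant, so they have the same power sums through degree $b$.

Shift all the points by 2 and list them as $\gamma_1>\dots>\gamma_{2b+2}>0$. Each pair $\gamma_{2l-1},\gamma_{2l}$ comes from one interval of monotonicity and contains one point of each family.

Suppose $m<\kappa$ and $(2m+1)(b+2)\le n$. The integers $k-1-m$ and $n-k-m$ are nonnegative, and their sum is at least $(b+1)(2m+1)$. So for some $r\in\{0,\dots,b\}$ they are at least $r(2m+1)$ and $(b-r)(2m+1)$, respectively. We can then choose integers $\mu_l\ge m$ with
$$\sum_{l\le2r+1}\mu_l=k-1-r,\qquad\sum_{l>2r+1}\mu_l=n-k-(b-r).$$

Give $\gamma_l$ multiplicity $\mu_l$, and add one copy of one family or of the other. This yields two spectra of size $n$ with the same first $b$ power sums. One has $k$th eigenvalue $\gamma_{2r+1}$, and the other has $\gamma_{2r+2}$.

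**The lower bound.** For a symmetric $H$ with either spectrum, consider the density $n\,x'Hx/\operatorname{Tr}H$ relative to the uniform distribution on the unit sphere. Its second moment is $(I+2H/\operatorname{Tr}H)/(n+2)$. The trace is the same for both spectra. So the expected loss at fixed $(A,\theta)$ is given by one polynomial of degree at most $b$ in $H$.

Given $H$ and $(A,\theta)$, let $Y$ be the sum of the projections of the column span of $A$ onto the eigenspaces of $H$. Then $Y$ contains that span, is $H$-invariant, and meets each eigenspace in dimension at most $m$. Hence there is an $\tilde H$ with the other spectrum that agrees with $H$ on $Y$.

Orthogonal maps of $Y^\perp$ fix $A$. As a function of the block on $Y^\perp$, the expected loss is therefore a symmetric polynomial of degree at most $b$ in the eigenvalues of that block. It depends only on their first $b$ power sums. So $(A,\theta)$ has the same expected loss under $H$ and $\tilde H$.

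By invariance, the minimum loss depends only on the spectrum. The construction works in both directions, so the two minima are equal. A minimizer for $H$ is thus also a minimizer for its $\tilde H$. Its readout lies in $Y$, and must be an eigenvector of $H|_Y$ for both $\gamma_{2r+1}$ and $\gamma_{2r+2}$. This is impossible.

**The upper bounds.** Lemma 2 with $\eta=0$ handles $m\ge\kappa$. For the other case put $q=\lceil2n/m\rceil$.

Associate a matrix $\tilde A$ with each symmetric $\tilde\Sigma$ as follows. Its first column is a unit $k$th eigenvector. Call an eigenvalue *light* if its multiplicity is less than $m$. At most $q$ distinct eigenvalues are not light. Deal an ordered orthonormal eigenbasis of the light eigenspaces cyclically to columns $2,\dots,m$, and let each column be the sum of its vectors.

Each of these columns receives at most $q$ vectors, with distinct eigenvalues. So the vectors $\tilde\Sigma^j\tilde a_i$ with $i\ge2$ and $j<q$ span the sum $\tilde Y$ of the light eigenspaces. Take $\theta=\tilde\Sigma$, and let the expected loss be
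$$\sum_{j=0}^{2q}\Big(\|A'\Sigma^jA-\tilde A'\tilde\Sigma^j\tilde A\|_F^2+(\operatorname{Tr}\Sigma^j-\operatorname{Tr}\tilde\Sigma^j)^2\Big).$$
Replacing each occurrence of $\Sigma$ by a separate $x_ix_i'$ realizes it as an invariant loss of batch size $4q$. Its minimum is zero.

At any minimizer, the Gram matrices of the vectors $\Sigma^ja_i$ and $\tilde\Sigma^j\tilde a_i$, $j\le q$, agree. So $\Sigma$ has an invariant subspace $Y$ on which it is isometrically equivalent to $\tilde\Sigma|_{\tilde Y}$. The restrictions to $Y^\perp$ and $\tilde Y^\perp$ then have equal power sums through degree $2q$.

Let $g$, of degree at most $q$, have exactly the eigenvalues of the second restriction as its roots. Then $\operatorname{Tr}g(\Sigma|_{Y^\perp})^2=0$, so the first restriction has no other eigenvalues. A Vandermonde system shows that the multiplicities agree. Hence $\Sigma$ and $\tilde\Sigma$ have the same spectrum. The terms $j\le2$ now give $\|a_1\|=1$ and $\|(\Sigma-\lambda_kI)a_1\|=0$, so we read out $a_1$. ∎

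### A.7 Proof of Theorem 5

We may assume $n\ge3$. We use the notation and the estimating equation of Appendix B.2, with $W=\{u_1,u_2\}^\perp$.

**Step 1: the open set.** At $\mathcal T_0$ the unique maximizers in (3) are $e_1,e_2$, and $J(\mathcal T_0)=-\operatorname{diag}(\alpha_1I,\alpha_2I,\alpha_1)$. By compactness and the implicit function theorem, $(u_1,u_2)$ is smooth near $\mathcal T_0$. Since $\mathcal T_{112}=0$, the matrix $J(\mathcal T)$ is obtained by adding one row and one column to
$$\begin{pmatrix}B_1&0\\-cI&B_2\end{pmatrix},\qquad c=\mathcal T(u_1,u_2,u_2).$$

Choose a neighborhood of $\mathcal T_0$ in which $J(\mathcal T)$, $B_1$ and $B_2$ are invertible and $B_2^{-1}B_1^{-1}$ has positive definite symmetric part. Let $\Omega$ be its open subset where $c\ne0$. It is nonempty, because a small change in the $(1,2,2)$ entry of $\mathcal T_0$ leaves $u_1,u_2$ unchanged. By the Schur complement formula, on $\Omega$,
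$$\operatorname{rank}\,(J(\mathcal T)^{-1})_{12}\le1,\qquad\operatorname{rank}\big((J(\mathcal T)^{-1})_{21}-cB_2^{-1}B_1^{-1}\big)\le1. \tag{5}$$

Apply Proposition 1 with $v=(u_1,u_2)$. Identify $\mathcal V^*$ with the cubic forms on $\mathbb R^n$. For $s\in K$, let $\mathcal I_s$ be the space of cubics
$$\beta(x)=(u_1'x)\,Q_1(x)+(u_2'x)\,Q_2(x),\qquad(u_1,u_2)=f(s),$$
with $Q_1,Q_2$ quadratic. The restrictions $Q_i|_W$ are determined by $\beta$. We call them its *coefficients*. Put
$$\mathcal A_s=T_sK\cap\mathcal I_s,\qquad\mathcal B_s=\mathcal A_s\cap\ker df_s .$$
Fix $s$ where $\dim\mathcal B_s$ is least, and let $\mathcal T$ be the corresponding moment. The spaces $\mathcal B$ are defined by $C^2$ linear conditions, so near $s$ they form a $C^2$ vector bundle.

**Step 2: the coefficients span almost all quadratic forms.** Let $S$ be a symmetric matrix on $W$ that is orthogonal to both coefficients of every element of $\mathcal A_s$. For $i=1,2$, let $\delta^{(i)}$ be the symmetric tensor with $\delta^{(i)}(u_i,\cdot,\cdot)|_W=S$ and all other components zero. Every element of $\mathcal A_s$ vanishes on both tensors.

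The entries of $J(\delta)R-(J(\delta)R)'$ are linear functionals of $\delta$. They vanish on $E_s$, so they lie in $T_sK$. By (7) they also lie in $\mathcal I_s$. They therefore vanish on $\delta^{(1)}$ and $\delta^{(2)}$. Thus $N_1R$ and $N_2R$ are symmetric, where
$$N_1=\operatorname{diag}(S,0,0),\qquad N_2=\operatorname{diag}(0,S,0).$$

Write $J=J(\mathcal T)$. Since $JR$ is symmetric and invertible, the matrices
$$N_1J^{-1}N_2R=(N_1R)(JR)^{-1}(N_2R)\qquad\text{and}\qquad N_2J^{-1}N_1R$$
are transposes of each other and have the same rank. By (5), the first has rank at most 1. Hence $SB_2^{-1}B_1^{-1}S$ has rank at most 2. The middle factor has positive definite symmetric part, so $\operatorname{rank}S\le2$.

By (F5), the coefficients of $\mathcal A_s$ span a space of codimension at most $2(n-2)$ among the quadratic forms on $W$. The space $\mathcal B_s$ has codimension at most $2n-3$ in $\mathcal A_s$, and each cubic has two coefficients. So the span $\mathcal Q$ of the coefficients of $\mathcal B_s$ has codimension at most $6n$.

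**Step 3: Lie brackets produce almost all cubics.** Extend any element of $\mathcal B_s$ to a local section $\beta$ of $\mathcal B$. For a constant vector $a$, define near $s$
$$\zeta(\tilde s)=a'\psi(y(f(\tilde s)),\cdot)\in\mathcal V^* .$$
By assertion 1 of Proposition 1, applied at each $\tilde s$, this is a tangent vector field on $K$. It depends on $\tilde s$ only through $f$, and $df(\beta)=0$, so $\partial_\beta\zeta=0$. The bracket of two tangent fields is tangent. Hence
$$\partial_\zeta\beta=[\zeta,\beta]\in T_sK\cap\mathcal V^* .$$

Let $\xi_1,\xi_2$ be the $W$-components of $\partial_\zeta u_1,\partial_\zeta u_2$ at $s$. They are the first two blocks of $Ra$. Since $R$ is invertible, they can be chosen freely. Differentiating $\beta=(u_1'x)Q_1+(u_2'x)Q_2$ and restricting to $x\in W$ gives
$$(\partial_\zeta\beta)|_W=(\xi_1'x)\,Q_1|_W+(\xi_2'x)\,Q_2|_W . \tag{6}$$

So the restrictions to $W$ of the cubics in $T_sK$ include every product of a linear form with an element of $\mathcal Q$. The cubics on $W$ form a space of dimension $\binom n3$, and these products span a subspace of codimension at most $6n(n-2)$. Therefore
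$$N\ge\dim T_sK\ge\binom n3-6n^2=\binom{n+2}3-7n^2.\qquad∎$$

## B Derivatives of the Estimating Equations

### B.1 A simple eigenvector

Represent a line near $u_j$ by $u_j+y$, with $y\in u_j^\perp$. Put
$$\psi(y,\delta)=\delta(u_j+y)-\big(u_j'\delta(u_j+y)\big)(u_j+y)\in u_j^\perp .$$
This vanishes exactly when $u_j+y$ is an eigenvector of $\delta$. With $\Pi=I-u_ju_j'$, at $y=0$ we obtain
$$\Psi(\delta)=\Pi\delta u_j,\qquad J(\delta)=\big(\Pi\delta-(u_j'\delta u_j)I\big)\big|_{u_j^\perp}.$$
The map $\Psi$ is onto $u_j^\perp$.

### B.2 Two tensor components

Complete $u_1,u_2$ by an orthonormal basis $(w_a)$ of $W$. For $y=(\xi_1,\xi_2,\omega)\in W\times W\times\mathbb R$, rotate this basis by the exponential of the skew map
$$u_1\mapsto\xi_1+\omega u_2,\qquad u_2\mapsto\xi_2-\omega u_1,\qquad w\mapsto-(\xi_1'w)u_1-(\xi_2'w)u_2 .$$
This is a chart for orthonormal pairs. Let $\psi(y,\delta)$ list, in the rotated basis, the numbers
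$$\delta(u_1,u_1,w_a),\qquad\delta(u_2,u_2,w_a),\qquad\delta(u_1,u_1,u_2).$$
Their vanishing is the first-order condition for (3). They are distinct coordinates of $\delta$, so $\Psi$ is onto.

Let subscripts indicate slots filled with $u_1$ or $u_2$, the other slots ranging over $W$. Thus $\delta_1$ is a matrix, $\delta_{12}$ a vector and $\delta_{122}$ a scalar. The product rule at $y=0$ gives
$$J(\delta)=\begin{pmatrix}2\delta_1-\delta_{111}I&-\delta_{112}I&2\delta_{12}\\-\delta_{122}I&2\delta_2-\delta_{222}I&-2\delta_{12}\\2\delta_{12}'&\delta_{11}'&2\delta_{122}-\delta_{111}\end{pmatrix}. \tag{7}$$
Every entry has at least one slot filled with $u_1$ or $u_2$.
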